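# The Size of Bottom Sets for Hierarchical Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bottom set is a single conjunction of atoms from which all relational features of a given class and size can be cut out. I determine its least size, up to a constant factor, for every fixed hierarchical template and the class of features in which each variable has exactly one output occurrence. If some predicate that occurs in a feature has two or more inputs, the answer for features of at most $n$ atoms is $\Theta\big(n^w(\log n)^{s-w}(\log\log n)^r\big)$, where the integers $w,s,r$ are computed from the template. The known orders for universal graphs and hypergraphs with $n$ edges correspond to $s=r=0$. The double logarithm already appears for the train template with one binary relation between loads.

## 1 Introduction

Consider the relational feature

```
hasCar(C),hasLoad(C,K),hasCar(D),hasLoad(D,L),heavier(K,L)
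```

Each of its variables is introduced by one atom and then used by others. Železný [10] proposed to search for features among the subsets of one large expression, called a *bottom set*, and asked when its size can be kept polynomial. The cost of any such search depends on that size, so I ask the quantitative question: *how large is the smallest bottom set for a given template?*

I use the language of [10]. An *atom* is a predicate symbol applied to one or more variables, and an *expression* is a finite set of atoms. A *copy* of an expression is its image under an injective renaming of variables, and such a renaming is an *embedding*. An expression is *connected* if the graph joining atoms that share a variable is connected.

**Definition 1.** *A* template *$\tau$ is an expression $t_\tau$, containing each predicate at most once, whose argument places are divided into* inputs *and* outputs. *Its variables are called* types. *An expression $e$ is* well-typed *if $e\theta\subseteq t_\tau$ for some substitution $\theta$. A* feature *is a non-empty well-typed expression in which every variable has both an input and an output occurrence. The template is* hierarchical *if its types can be ordered so that, in each atom of $t_\tau$, all input types precede all output types. A feature of such a template is a* semi-tree *if no variable has two output occurrences.*

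Semi-trees include the tree-like features studied in [9], and they also allow atoms with several inputs, such as `heavier`.

If $f$ is a feature and $f\theta\subseteq t_\tau$, then $f\theta$ is a feature. So an atom of $t_\tau$ outside the union of all features contained in $t_\tau$ is never used, and may be deleted. Throughout the paper, $\tau$ is a fixed hierarchical template that is *reduced* in this sense: $t_\tau$ is itself a feature. Implicit constants depend only on $\tau$, and logarithms are binary.

**Definition 2.** *A* bottom set *for $\tau$ and $n$ is a well-typed expression $\bot$ such that*

- *(B1) every semi-tree with at most $n$ atoms has a copy in $\bot$;*
- *(B2) every feature $f\subseteq\bot$ with at most $n$ atoms is a semi-tree.*

*The least size of a bottom set is $\beta_\tau(n)$. The number $\beta^c_\tau(n)$ is defined in the same way, with (B1) and (B2) imposed only on connected semi-trees and connected features.*

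These two conditions make a search inside $\bot$ complete and sound. Clearly $\beta^c_\tau(n)\le\beta_\tau(n)$. The answer will be expressed through the ways in which an atom can obtain its inputs.

**Definition 3.** *A* derivation *is a finite rooted tree whose nodes carry predicates. A node has one child for each input place of its predicate, and the edge to that child is marked with an output place of the child's predicate having the same type. Leaves thus carry* sources, *that is, predicates without inputs.*

*The* stem *of a leaf is the path of nodes whose subtree contains this leaf and no other. Its highest node is its* tip, *and its* length *is its number of edges. The nodes on no stem form the* crown.

*For a derivation $T$, let $w(T)$ be the number of leaves, $s(T)$ the total length of the stems, and $r(T)$ the number of stems of positive length. Let $(w,s,r)$ be the lexicographically largest triple $(w(T),s(T),r(T))$, and let $M$ be the largest number of nodes in a derivation.*

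There are finitely many derivations because $\tau$ is hierarchical. Since $\tau$ is reduced, $w\ge2$ exactly when some predicate has at least two inputs. For that case, Theorem 1 shows that both $\beta_\tau(n)$ and $\beta^c_\tau(n)$ are

$$\Theta\big(n^w(\log n)^{s-w}(\log\log n)^r\big).$$

Theorem 2 covers the simpler case $w=1$.

*Example 1.* Write `+` for inputs and `-` for outputs, and start from the train template

```
hasCar(-C),hasLoad(+C,-L),triangle(+L),box(+L)
```

Adding a single predicate changes the answer as follows.

| added predicate | $(w,s,r)$ | order of $\beta_\tau(n)$ |
|---|---|---|
| none | $(1,2,1)$ | $n\log n$ |
| `nextTo(+C,+C)` | $(2,0,0)$ | $n^2/\log^2 n$ |
| `fits(+L,+C)` | $(2,1,1)$ | $n^2\log\log n/\log n$ |
| `heavier(+L,+L)` | $(2,2,2)$ | $n^2(\log\log n)^2$ |

Two extremes of the problem are known under other names. With one source and one binary relation, it asks for a graph containing all graphs with $n$ edges. This was studied by Babai, Chung, Erdős, Graham and Spencer [3]. Alon and Asodi [2] proved that the optimum has $\Theta(n^2/\log^2n)$ edges, and Hetterich, Parczyk and Person [7] obtained $\Theta((n/\log n)^w)$ for $w$-uniform hypergraphs. When $w=1$, the problem is one about universal trees [6] of bounded height, as in [5, 8]. Condition (B2) also resembles the requirement that a universal graph belong to the class it represents [4].

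I know of no earlier exact order for a template that combines non-trivial stems with a relation between their tips. The answer there is not the product of the two known effects. For `heavier`, a universal forest has about $n\log n$ loads, and saving a logarithm at each end of an edge would suggest the order $n^2$. This is too small by the factor $(\log\log n)^2$.

## 2 The Bottom Set Size Theorem

I first replace bottom sets by universal circuits, and then prove the two bounds. Below, $N=2^L$, where $L$ is a sufficiently large integer.

### 2.1 Circuits

A *circuit* is a well-typed expression in which each variable has exactly one output occurrence. The atom containing that occurrence is the variable's *producer*. Semi-trees are thus the circuits that are features.

By following producers, each atom $y$ of a circuit unfolds into a derivation $T(y)$, together with a map $\pi_y$ from its nodes to atoms of the circuit. This map need not be injective. Embeddings of one circuit into another preserve $T(y)$ and $\pi_y$.

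**Lemma 1.** *There is a constant $K$ such that the following hold.*

1. *A circuit containing a copy of every circuit with at most $n$ atoms is a bottom set for $n$.*
2. *Every bottom set for $n$ includes a circuit that contains a copy of every circuit with at most $n/K$ atoms.*

*The same holds for the connected version of Definition 2, with "every circuit" replaced by "every connected circuit".*

*Proof.* Every feature inside a circuit is a semi-tree, which gives the first assertion.

For the second, I first extend an arbitrary non-empty circuit $f$ to a semi-tree of size $O(|f|)$. Fix a circuit $f_0$ with a variable of each type. It can be built in the order of types, since every type is an output of some predicate. Start from the disjoint union of $f$ and $f_0$, and go through the types in increasing order. For each variable of the current type that has no input occurrence, add an atom taking it as an input. Take the other inputs of this atom from $f_0$, and give it fresh outputs, which necessarily have later types.

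Each round multiplies the size by at most a constant. The result is a semi-tree with at most $K|f|/2$ atoms, for a suitable $K$. If $f$ is connected, keep only the component containing it.

Now let $U$ be the union of all (connected) semi-trees in $\bot$ with at most $n/2$ atoms. By (B1), it contains the required copies. If a variable had two output occurrences in $U$, the union of two of these semi-trees would be a (connected) feature violating (B2). Hence $U$ is a circuit. □

### 2.2 The Lower Bound

The plan is to show that a universal circuit must be dense on many differently shaped regular forests, and that these requirements add up. The addition uses the next lemma, whose first part is essentially the recurrence for universal trees in [5].

For a set $\mathcal W$ of words of length $q$ and a letter $x$, let $\mathcal W_x$ be the set of words $y$ with $xy\in\mathcal W$. Say that $\mathcal W$ *admits* a vector $(a_1,\dots,a_q)$ of positive integers if $\mathcal W_x$ admits $(a_2,\dots,a_q)$ for at least $a_1$ letters $x$. Say that $\mathcal W$ is $(b_1,\dots,b_q)$-*regular* if exactly $b_1$ of the sets $\mathcal W_x$ are non-empty, and each of those is $(b_2,\dots,b_q)$-regular. For $q=0$, both notions mean $\mathcal W\neq\emptyset$.

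**Lemma 2.** *Let $\mathcal W$ be a finite set of words of length $q$.*

1. *If $\mathcal W$ admits every member of a set $A$ of vectors whose entries are powers of two, then $|\mathcal W|\ge2^{-q}\sum_{a\in A}\prod_ja_j$.*
2. *If $\mathcal W$ includes a fraction at least $\varepsilon>0$ of a $b$-regular set, then it admits the vector with entries $\lceil\varepsilon2^{-q}b_j\rceil$.*

*Proof.* For a fixed $a'$, the number of $a_1$ such that $\mathcal W$ admits $(a_1,a')$ equals the number of $x$ such that $\mathcal W_x$ admits $a'$. Summing over $a'$ and using induction shows that $\mathcal W$ admits exactly $|\mathcal W|$ vectors. With $a\in A$, it admits all integer vectors in $\prod_j(a_j/2,a_j]$. These cells are disjoint, which proves the first assertion.

For the second, at least $\varepsilon b_1/2$ letters $x$ are such that $\mathcal W_x$ includes a fraction at least $\varepsilon/2$ of the corresponding regular set. Apply induction to them. □

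Assume $w\ge2$. Fix a derivation $T$ attaining $(w,s,r)$, with stems of lengths $\ell_1,\dots,\ell_w$. A *profile* is a choice of integers $k_{ij}\ge L^{2/3}$, for $1\le i\le w$ and $0\le j\le\ell_i$, such that

$$\sum_jk_{ij}=L-\log D_i .$$

Here $D_i$ is the least power of two that is at least $L$ if $\ell_i=0$, and the least power of two that is at least $k_{i\ell_i}$ if $\ell_i\ge1$. In both cases $L^{2/3}\le k_{i\ell_i}\le D_i\le2L$.

A profile defines disjoint circuits $F_1,\dots,F_w$, each shaped as a regular rooted forest. The circuit $F_i$ has $2^{k_{i0}}$ atoms at depth $0$, carrying the source of stem $i$. Each atom at depth $j-1$ feeds $2^{k_{ij}}$ atoms at depth $j$, with the predicate and the connection prescribed by that stem. These atoms are distinct because they have fresh outputs.

Let $X_i$ be the set of atoms at depth $\ell_i$, so that $|X_i|=n_i:=N/D_i$, and put $X=X_1\times\dots\times X_w$. The forests have at most $MN/L^{2/3}$ atoms in total.

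For a circuit $U$, let $H$ be the set of $w$-tuples formed by the images under $\pi_y$ of the tips of $T$, as $y$ ranges over the atoms of $U$ with $T(y)=T$. Then $|H|\le|U|$. A *placement* is a tuple $\varphi=(\varphi_1,\dots,\varphi_w)$ of embeddings of the $F_i$ into $U$, regarded as maps on atoms.

**Lemma 3.** *Let $U$ be a circuit containing a copy of every connected circuit with at most $3MN$ atoms, and suppose $|U|\le N^wL^M$. For every profile, some placement maps a fraction at least $\varepsilon=2^{-8w}$ of $X$ into $H$.*

*Proof.* For $S\subseteq X$, form a circuit from $F_1,\dots,F_w$ by attaching a copy of the crown of $T$, with fresh outputs, to every tuple in $S$. Let $S_0$ consist of the tuples that differ from one fixed tuple in at most one coordinate. Then $|S_0|\le N$, and the circuit is connected whenever $S\supseteq S_0$.

Choose $\mathbf x^1,\dots,\mathbf x^N$ independently and uniformly from $X$, and add them to $S_0$. The resulting circuit has at most $3MN$ atoms. So, for every outcome, some placement maps all the $\mathbf x^t$ into $H$. I show that this is impossible if the lemma fails.

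Put $\Gamma=2^{\sqrt L}$. Call an atom of $U$ $i$-*heavy* if it is the $i$-th coordinate of more than $|X|/(n_i\Gamma)$ tuples of $H$. Since $|X|\ge(N/2L)^w$, there are at most $n_i\Gamma^2$ such atoms. Call a tuple of $H$ *heavy* if its $i$-th coordinate is $i$-heavy for every $i$, and *light* otherwise.

*Light tuples.* A fixed placement maps a fraction at most $w/\Gamma$ of $X$ to light tuples. The probability that it does so for at least half of the $\mathbf x^t$ is at most

$$2^N(w/\Gamma)^{N/2}=2^{-\Omega(N\sqrt L)}.$$

There are at most $|U|^{MN/L^{2/3}}=2^{O(NL^{1/3})}$ placements. So with probability $1-o(1)$, no placement does so.

*Heavy tuples.* The *heavy part* of $\varphi$ consists of the restrictions of each $\varphi_i$ to those members of $X_i$ that it maps to $i$-heavy atoms. The image of the $i$-th restriction can be chosen in at most $(3\Gamma^2)^{n_i}=2^{o(N)}$ ways.

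Producers in $U$ are unique. Hence two restrictions with the same image differ by an isomorphism between ancestor-closed subforests of $F_i$. By regularity, this isomorphism extends to an automorphism of $F_i$. Counting permutations of siblings at each depth gives

$$\log|\mathrm{Aut}\,F_i|\le n_ik_{i\ell_i}+\ell_i\,n_i2^{-k_{i\ell_i}}L\le N+o(N).$$

There are therefore at most $2^{2wN}$ heavy parts.

The heavy part determines which tuples of $X$ are mapped to heavy tuples. If the lemma fails, these form a fraction less than $\varepsilon$ of $X$. The probability that some placement maps at least half of the $\mathbf x^t$ to heavy tuples is then at most $2^{2wN}2^N\varepsilon^{N/2}=o(1)$.

So for some outcome no placement maps all the $\mathbf x^t$ into $H$, a contradiction. □

**Lemma 4.** *If $w\ge2$, a circuit $U$ containing a copy of every connected circuit with at most $3MN$ atoms has size $\Omega(N^wL^{s-w}(\log L)^r)$.*

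*Proof.* I may assume $|U|\le N^wL^M$, since otherwise the bound holds. Write each tuple of $H$ as a word that lists the atoms of the first stem from leaf to tip, then those of the second stem, and so on. This gives $|H|$ distinct words of length $q=s+w$.

Written in the same way, the image of $X$ under a placement is regular, with branching numbers $2^{k_{ij}}$. By Lemmas 3 and 2(2), the words of $H$ admit the vector $(\varepsilon2^{-q}2^{k_{ij}})_{ij}$ for every profile. Its entries are powers of two, so Lemma 2(1) gives

$$|U|\ge|H|=\Omega\Big(\sum_{\text{profiles}}\ \prod_in_i\Big).$$

The sum factors over the stems. A stem of length $0$ contributes at least $N/(2L)$.

For a stem of length $\ell\ge1$, choose $k_{i1},\dots,k_{i\ell}$ freely in the interval $[L^{2/3},L/(2M)]$. The remaining number $k_{i0}$ is then determined, and exceeds $L^{2/3}$. As $n_i\ge N/(2k_{i\ell})$, the stem contributes

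$$\Omega\Big(NL^{\ell-1}\sum_{L^{2/3}\le k\le L/(2M)}\frac1k\Big)=\Omega(NL^{\ell-1}\log L).$$

Multiplying these contributions proves the lemma. □

### 2.3 The Upper Bound

I will give every atom of a circuit a code, and show that a small set of codes suffices for all circuits. Ranking vertices by degree and thinning out the host at random follow [2]. The greedy embedding with an overflow area follows Nenadov's strategy as used in [1]. The extra difficulty here is that an atom may be moved only among its siblings, and that any node of a stem may be the one with room to move.

Let $f$ be a circuit with at most $N/M$ atoms. The *weight* $\lambda(x)$ of an atom $x$ is the number of pairs $(y,\nu)$ with $\pi_y(\nu)=x$. Weights are positive and sum to at most $N$.

Atoms are *twins* if they have the same predicate and the same variable at each input place. Rank each class of twins by non-increasing weight, starting from $1$. The *level* $k(x)$ is the logarithm of the rank of $x$, rounded down. A class thus has at most $2^k$ atoms of level $k$. If $x'$ produces an input of $x$, then

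$$\lambda(x')\ \ge\sum_{y\text{ twin of }x}\lambda(y)\ \ge\ 2^{k(x)}\lambda(x),\tag{1}$$

where $x$ counts as its own twin. If $x$ is a source, the same holds with $N$ in place of $\lambda(x')$.

For $0\le k\le L$, take disjoint sets $W_k$ and $R_k$ of *indices of level $k$*, with $|W_k|=4\cdot2^k$ and $|R_k|=\lceil2^{k/2}\rceil$. The indices in $R_k$ are *reserved*. A *code* is a derivation with an index at each node, such that the levels on every path from a leaf to the root sum to at most $L$.

An *indexing* of $f$ gives each atom an index of its level, with distinct indices for distinct twins. It labels every $T(y)$ through $\pi_y$. By (1), the result is a code, which I call the code of $y$.

**Lemma 5.** *For every set $\mathcal C$ of codes there is a circuit of size at most $M|\mathcal C|$ that contains a copy of each circuit having an indexing with all its codes in $\mathcal C$.*

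*Proof.* Take one atom for every subtree $\gamma$ of a code in $\mathcal C$, with the predicate at the root of $\gamma$. At output place $j$, put a variable named $(\gamma,j)$. At each input place, put the variable specified by the corresponding child and edge mark. These atoms form a circuit.

Distinct atoms of an indexed circuit have distinct codes. Indeed, by induction a code determines the producers of the inputs, hence the class of twins, and its top index determines the atom. So renaming the $j$-th output of each atom with code $\gamma$ to $(\gamma,j)$ is an embedding. □

Assume $w\ge2$ for the rest of this section. Put $z=\lceil4M\log L\rceil$, and call a level *large* if it is at least $10z$. Fix an integer $h_0\ge1$ such that $20w^2h\le2^h$ for all $h\ge h_0$.

The *slack* $d(\nu)$ of a stem node in a code is $L$ minus the sum of the levels on its stem up to and including $\nu$. If $\nu$ has large level $k$, its *surplus* is

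$$\delta(\nu)=\lfloor\log k\rfloor-d(\nu).$$

An *address* is a code with one leaf.

In a code with $w$ leaves, let $\gamma_i$ be the address formed by stem $i$, and $d_i$ the slack of its tip. Let $m_i$ be the sum of the levels of the crown nodes above leaf $i$, and $m$ the sum of the levels of all crown nodes. Then $g_i:=d_i-m_i\ge0$. Every crown node lies above at least two leaves, so $2m\le\sum_im_i$. The number of codes with a given derivation and given levels is $O(N^w2^{m-\sum_id_i})$, and is therefore both

$$O\big(N^w2^{-m-\sum_ig_i}\big)\qquad\text{and}\qquad O\big(N^w2^{-\sum_id_i/2}\big).\tag{2}$$

A code with $w$ leaves is *exceptional* if any of the following holds:

- some $d_i$ exceeds $z$;
- some stem node has a reserved index of large level;
- two distinct stem nodes have the same index of large level.

In each derivation with $w$ leaves, fix for every leaf $i$ another leaf $i^*$ below the parent of tip $i$. For a code, let $\delta_i$ be the greatest surplus in $\gamma_i$ or $\gamma_{i^*}$, or $-\infty$ if neither has a large level. Put $h_i=\delta_i+m_i$.

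Choose independent uniform numbers $\xi(\gamma,\gamma',\nu)\in[0,1]$, one for each pair of addresses $\gamma,\gamma'$ and each node $\nu$ of $\gamma$. A code with $w$ leaves is *good* if, for every $i$ with $h_i\ge h_0$, at least one of the numbers $\xi(\gamma_i,\gamma_{i^*},\nu)$ or $\xi(\gamma_{i^*},\gamma_i,\nu)$ is at most $2^{-2wh_i}$.

Let $\mathcal C$ consist of the codes with fewer than $w$ leaves, the exceptional codes, and the good codes.

**Lemma 6.** *The expected size of $\mathcal C$ is $O(N^wL^{s-w}(\log L)^r)$.*

*Proof.* There are $O(L^M)$ choices of a derivation and its levels. Hence $O(N^{w-1}L^M)$ codes have fewer than $w$ leaves.

For given levels, $O(N^w2^{-z/2})$ codes are exceptional. For the first condition this follows from (2). Each of the other two holds for a fraction $O(2^{-5z})$ of the choices of indices. The total number of exceptional codes is thus $O(N^wL^{-M})$, which is within the bound.

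Now fix a derivation $T$ with $w$ leaves, and consider its non-exceptional codes. Put $c_i=\lfloor\log k\rfloor$ if tip $i$ has large level $k$, and $c_i=0$ otherwise. Writing $x^+=\max(x,0)$, we have $h_i^+\ge(c_i-g_i)^+$.

For each $i$, the probability that the code is good is $O(2^{-2wh_i^+})$. The geometric mean of these $w$ bounds is $O(\prod_i2^{-2(c_i-g_i)^+})$. Combine this with (2) and the identity $g+2(c-g)^+=c+|c-g|$. The expected number of good non-exceptional codes with given levels is then

$$O\Big(N^w2^{-m}\prod_i2^{-c_i-|c_i-g_i|}\Big).\tag{3}$$

Fix the crown levels, and sum the $i$-th factor over the levels on stem $i$.

Suppose the stem has length $\ell\ge1$. Fixing all its levels except that of the leaf fixes $c_i$, while distinct leaf levels give distinct $g_i$. As $\sum_g2^{-|c-g|}\le3$, the sum is at most

$$3(L+1)^{\ell-1}\Big(10z+\sum_{k=1}^L\frac2k\Big)=O(L^{\ell-1}\log L).$$

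Suppose the stem has length $0$. Its level is at least $L-z$, so $c_i$ takes at most two values, and $2^{-c_i}=O(1/L)$. The sum is $O(1/L)$.

Finally, the sum of $2^{-m}$ over the crown levels is bounded. So $T$ contributes $O(N^wL^{s(T)-w}(\log L)^{r(T)})$, and the choice of $(w,s,r)$ finishes the proof. □

It remains to show that $\mathcal C$ suffices for all circuits at once. Fix a large level $k\le L$. A *pattern* $P$ is a pair of addresses in the first of which one index of level $k$ has been erased, its level being retained. For $\iota\in W_k$, write $\iota$ at the erased node $\nu$ to obtain a pair $(\gamma,\gamma')$, and put $\xi(P,\iota)=\xi(\gamma,\gamma',\nu)$. Distinct pairs $(P,\iota)$ give independent numbers.

A *request* is a set of patterns $P$, each with a positive integer $h(P)$, such that

$$2w\sum_Ph(P)\le k/10 .$$

An index $\iota$ *satisfies* the request if $\xi(P,\iota)\le2^{-2wh(P)}$ for all its patterns. Put $t_k=\lceil5\cdot2^{k/10}\rceil$.

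**Lemma 7.** *With probability $1-o(1)$, the following holds for every large $k\le L$. For any $t_k$ requests, no two of which share a pattern, more than half of the indices in $W_k$ satisfy at least one of them.*

*Proof.* Fix the requests. An index satisfies none of them with probability at most $(1-2^{-k/10})^{t_k}\le\exp(-5)$, independently of the other indices. So the conclusion fails with probability at most

$$2^{|W_k|}\exp(-5|W_k|/2)\le\exp(-4\cdot2^k).$$

There are at most $N^2$ addresses, and hence fewer than $N^5$ pairs $(P,h(P))$. A request has at most $L$ patterns. The number of sequences of $t_k$ requests is therefore at most $2^{5L^2t_k}$. This is at most $\exp(2^k)$, because $2^{9k/10}\ge2^{9z}\ge L^{36}$. A union bound over the sequences and over $k$ completes the proof. □

**Lemma 8.** *If the conclusion of Lemma 7 holds, every circuit $f$ with at most $N/M$ atoms has an indexing with all its codes in $\mathcal C$.*

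*Proof.* Call $u\in f$ a *stem atom* if $T(u)$ has one leaf, and call the image of $\pi_u$ its *chain*. Slack and surplus depend only on levels, so they are defined for stem atoms before any index is chosen. By (1), $\lambda(u)\le2^{d(u)}$.

*Weights of pairs.* For stem atoms $u,u'$, let $\Lambda(u,u')$ count the triples $(y,i,i')$ such that $i\ne i'$ are leaves of $T(y)$ whose tips are mapped by $\pi_y$ to $u$ and $u'$, respectively. This function is symmetric.

If a stem atom $a$ lies on the chain of $u$, each such triple gives a node on stem $i$ that is mapped to $a$. This node determines $i$ and leaves at most $w$ choices of $i'$. Hence

$$\sum_{u:\ a\text{ on the chain of }u}\ \sum_{u'}\Lambda(u,u')\le w\lambda(a)\le w2^{d(a)}.\tag{4}$$

Next, suppose $T(y)$ has $w$ leaves, and let $u,u'$ be the images of its tips $i,i^*$. I claim that

$$\Lambda(u,u')\ge2^{m_i}.\tag{5}$$

Let $x$ be the image of the parent of tip $i$. Repeated use of (1) shows that the twins of $x$ have total weight at least $2^{m_i}$. Each pair $(y',\nu)$ counted in this total gives a triple counted by $\Lambda(u,u')$, since twins have the same producers. The node $\nu$ is the lowest common ancestor of the two leaves in the triple, so the triples are distinct. This proves (5).

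*The order of indexing.* First give arbitrary admissible indices to all atoms other than the stem atoms of large level. The remaining atoms fall into *blocks*, consisting of twins of equal level. Atoms in a block have equal surplus. Process the blocks in order of non-decreasing surplus, and the atoms of each block in any fixed order.

Let $a$ be the current atom, of level $k$. An *obligation* of $a$ is a pair $(u,u')$ with $\Lambda(u,u')\ge1$ such that

- $a$ is on the chain of $u$ but not on that of $u'$, and all other atoms of the two chains are already indexed;
- $d(u')\le z$;
- $h(u,u'):=\delta(a)+\lfloor\log\Lambda(u,u')\rfloor\ge h_0$.

The addresses of $u$ and $u'$, with the index of $a$ missing, form a pattern. Attach the integer $h(u,u')$ to it. As in Lemma 5, the pattern determines $u'$ and, given $a$, also $u$. So distinct obligations of $a$ give distinct patterns. These form a request, because the choice of $h_0$ and (4) give

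$$2w\sum h(u,u')\le\frac1{10w}\sum2^{h(u,u')}\le\frac{2^{\delta(a)}}{10w}\cdot w2^{d(a)}\le\frac k{10}.$$

Give $a$ an index in $W_k$ that satisfies its request and is not yet used in its block. If there is none, say that $a$ *fails*, and give it a reserved index not yet used in its block.

*The reserved indices suffice.* Suppose the requests of two atoms in a block share a pattern. Their obligations then have the same $u'$. They have different $u$, since a chain contains at most one atom of a block. By symmetry and (4), a given $u'$ of slack at most $z$ has $\Lambda(u,u')\ge1$ for at most $w2^z$ atoms $u$. A request has at most $k$ patterns, so it shares a pattern with the requests of at most $kw2^z$ other atoms of the block.

Since $z\le k/10$, we have

$$t_k(kw2^z+1)\le12kw2^{k/5}<|R_k|.$$

If $|R_k|$ atoms of the block had failed, one could therefore choose greedily $t_k$ of them whose requests share no pattern. Every index satisfying one of these requests would already be used in the block. By Lemma 7, there are more than $2\cdot2^k$ such indices, whereas the block has at most $2^k$ atoms. This is impossible, so the indexing can be completed.

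*All codes lie in $\mathcal C$.* Take an atom whose code has $w$ leaves and is not exceptional, and a leaf $i$ with $h_i\ge h_0$. Let $u,u'$ be the images of tips $i,i^*$, and let $a$ be the atom of their chains that was indexed last. Its level is large, and $\delta(a)=\delta_i$.

Because the code is not exceptional, both tips have slack at most $z$, the atom $a$ lies on only one of the two chains, and it did not fail. Exchange $u$ and $u'$ if necessary, so that $a$ is on the chain of $u$. By (5), $h(u,u')\ge h_i\ge h_0$. Thus $(u,u')$ was an obligation of $a$, and the corresponding number $\xi$ is at most $2^{-2wh_i}$. The code is therefore good. □

The two bounds can now be put together.

**Theorem 1.** *Let $\tau$ be a fixed reduced hierarchical template in which some predicate has at least two inputs. Then both $\beta_\tau(n)$ and $\beta^c_\tau(n)$ are*

$$\Theta\big(n^w(\log n)^{s-w}(\log\log n)^r\big).$$

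*For large $n$, a randomized algorithm running in time polynomial in $n$ outputs a bottom set of this order with probability at least $1/2$.*

*Proof.* For the lower bound on $\beta_\tau^c$, apply Lemma 1(2) and Lemma 4, with $N$ the greatest power of two satisfying $3MN\le n/K$.

For the upper bound on $\beta_\tau$, let $N$ be the least power of two that is at least $Mn$. By Markov's inequality, with probability $3/4-o(1)$ the conclusion of Lemma 7 holds and $|\mathcal C|$ is at most four times its expectation. Lemmas 6, 8, 5 and 1(1) then give the required bottom set. There are polynomially many codes, and each comparison involving $\xi$ needs only $O(L)$ random bits. □

If randomness is to be avoided, one can keep all codes. Summing the first bound in (2) shows that this gives a bottom set of size $O(n^w\log^sn)$ in deterministic polynomial time.

*Example 2.* For the template `hasCar(-C),hasLoad(+C,-L),heavier(+L,+L)`, a circuit is a directed graph whose vertices are partitioned into classes. An embedding must preserve arcs and send different classes into different classes. By Lemma 1 and Theorem 1, a host for all such structures with $n$ arcs and no isolated vertices needs $\Theta(n^2(\log\log n)^2)$ arcs. Without the partition, the order is $n^2/\log^2n$.

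The proof shows where the double logarithm comes from. Permuting classes of size $2^k$ gives about $k$ bits of freedom per vertex. This is not enough to avoid a dense host once the degrees reach about $k$, that is, on about $n/k$ vertices. The requirements for different $k$ add up at each end of an arc separately, and $\sum_{k\le\log n}n/k$ has order $n\log\log n$.

## 3 Single-Input Templates and the Range of Exponents

### 3.1 Single-Input Templates

When $w=1$, every circuit is a forest and $s\ge1$. This case amounts to the familiar estimates for universal trees of bounded height (compare [5, 8]). I include it to cover all hierarchical templates.

**Theorem 2.** *Let $\tau$ be a fixed reduced hierarchical template in which every predicate has at most one input. Then $\beta_\tau(n)=\Theta(n(\log n)^{s-1})$. Moreover, $\beta^c_\tau(n)=\Theta(n(\log n)^{s-2})$ if $s\ge2$, and $\beta^c_\tau(n)=\Theta(1)$ if $s=1$.*

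*Proof.* A derivation whose root has an output can be extended. So at most $s$ nodes of any derivation have outputs. An atom without outputs has no twin other than itself, and hence has level $0$. Thus $O(NL^{s-1})$ codes suffice in Lemma 5. A connected circuit has only one source atom, whose level is also $0$. This leaves $O(NL^{s-2})$ codes if $s\ge2$, and $O(1)$ if $s=1$. Lemma 1(1) gives the upper bounds.

For the lower bounds, take the lowest $s$ nodes of a longest derivation. For non-negative integers with $k_0+\dots+k_{s-1}=L$, build along these nodes a regular forest with branching numbers $2^{k_j}$, as in Section 2.2. It has at most $sN$ atoms, and is connected if $k_0=0$.

In a circuit containing this forest, the chains with that derivation form a set of words admitting $(2^{k_0},\dots,2^{k_{s-1}})$. There are $\Theta(L^{s-1})$ such vectors. For $s\ge2$, there are $\Theta(L^{s-2})$ with $k_0=0$. Apply Lemmas 1(2) and 2(1). The remaining lower bound, a constant, is immediate. □

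### 3.2 The Range of Exponents

The triple $(w,s,r)$ can be computed in polynomial time from the template. Proceeding along the hierarchy, assign a triple to each predicate as follows, and give each type the lexicographically largest triple of a predicate that outputs it.

- A source receives $(1,0,0)$.
- A predicate with several inputs receives the sum of the triples of its input types, counted with multiplicity.
- A predicate with one input, of triple $(w',s',r')$, receives $(1,s'+1,1)$ if $w'=1$, and $(w',s',r')$ otherwise.

These operations are monotone in the lexicographic order, so the largest triple of a predicate is $(w,s,r)$. For $w\ge2$, every triple with $s=r=0$ or $1\le r\le\min(w,s)$ occurs: feed one predicate with $w$ separate stems of suitable lengths.

*Example 3.* For $\Delta\ge2$, consider the template

$$p_0(-X_0),\qquad p_j(+X_{j-1},+X_{j-1},-X_j)\ \ (0<j<\Delta),\qquad p_\Delta(+X_{\Delta-1},+X_{\Delta-1}).$$

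Its features have depth $\Delta$, and each atom has at most two inputs. Its triple is $(2^\Delta,0,0)$, so

$$\beta_\tau(n)=\Theta\big((n/\log n)^{2^\Delta}\big).$$

For the class of all connected features, [10] sketches a bound whose exponent is the input arity times the depth, here $2\Delta$. No such bound holds for semi-trees, where the optimal exponent can be exponential in the depth. The cause is (B2), which forces each variable of the bottom set to commit to a single derivation.

Finally, exchanging inputs and outputs preserves reduced hierarchical templates. It turns the *semi-roots* of [10], in which each variable has one input occurrence, into semi-trees. Applied to the inverted template, Theorems 1 and 2 therefore also give the order of the smallest bottom set for semi-roots.
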